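# Limits of Nuclear Norm Regularization for Gradient Flow on One-Layer Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheen, Chen, Wang and Zhou proved that gradient flow on separately trained key and query matrices solves a nuclear norm Support Vector Machine (SVM) when the weights are diagonal, or when the data are orthogonal and aligned with the initialization. We show how this conclusion breaks down for general weights and data. For every $\kappa\ge2$ we construct a bounded separable distribution in dimension four whose SVM solution has rank one and nuclear norm one. Gradient flow minimizes the loss and converges in direction, but its limit has rank two and nuclear norm $\kappa$. For $n$ samples, the same construction keeps the flow a factor $\kappa/2$ from optimal until time $\exp(\exp(\Omega(n)))$, whereas diagonal weights become nearly optimal by time $\exp(\mathrm{polylog}\,n)$. Both negative results hold for every embedding dimension $d_e\ge2$, with high probability over a small Gaussian initialization. The proof makes the support vectors cycle through non-commuting matrices whose combined effect on the optimal direction cancels.

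## 1 Introduction

An attention layer scores tokens through the product $W=KQ^\top$ of a key matrix and a query matrix. Many directions of $W$ select the same tokens on the training data, so the optimizer decides which one is learned. Tarzanagh et al. (2023) related this choice to an SVM that separates the best token of each sequence from the others. They showed that the regularization path minimizes the Frobenius norm when $W$ is the parameter, and the nuclear norm when $(K,Q)$ is.

Sheen et al. (2024) established the nuclear norm bias for gradient flow itself, assuming that the direction of $W$ converges. They treat diagonal weights, and also general weights under orthogonality and alignment conditions that make the dynamics diagonal in a fixed basis. They leave more general settings open. The optimality argument for diagonal weights is insensitive to the number of samples, as we verify in Section 5. One may therefore hope that the fixed basis is only a technical convenience. We show that it is not.

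**Theorem 1 (Informal).** *There is a bounded separable distribution in dimension four on which gradient flow on $(K,Q)$, from small random initialization, minimizes the loss and converges in direction to a separator whose nuclear norm is an arbitrarily large multiple of the optimum. With $n$ samples, such a gap can last for a time doubly exponential in $n$.*

**Main contributions.**

1. We give a population counterexample with an unbounded gap (Theorem 2). Convergence of the loss and of the direction are proved rather than assumed. The construction rules out minimization of the rank, and minimization of any norm up to any constant factor.
2. We prove a lower bound of $\exp(\exp(\Omega(n)))$ on the time needed to approximate the SVM on finite data (Theorem 3). The dimension, the optimal margin and the bound on the data are absolute constants. Of the conditions on data and initialization in Sheen et al. (2024), only their assumption of orthogonal, paired tokens is dropped.
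3. We show that diagonal weights suffer from neither problem (Proposition 4). On our datasets the diagonal and general SVMs have the same solution, so the delay is caused entirely by training the off-diagonal entries.

## 2 Related work

**Training of attention layers.** The closest works are Sheen et al. (2024) and Tarzanagh et al. (2023), discussed above. Vasudeva et al. (2024) prove finite-time rates toward the Frobenius norm SVM when $W$ is trained directly on nearly orthogonal tokens. Theorem 3 limits what such rates can be for $(K,Q)$ on general data.

**Margin maximization.** Linear predictors converge to the maximum margin direction (Soudry et al., 2018). Homogeneous models converge to KKT points of a margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Vardi et al. (2022) show that these points can be arbitrarily suboptimal. Their examples for linear networks use specific initializations, and they ask what happens under random ones.

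Chizat and Bach (2020) obtain global optimality for infinitely wide two-layer networks, assuming among other things that the normalized sample weights in the gradient converge. In our population example these weights never converge, and width does not help. Wang et al. (2023) prove lower bounds of order $1/\log t$ for linear predictors, which concern the dependence on accuracy. Our bound holds at constant accuracy and grows with $n$. Du et al. (2017) construct functions on which saddle points delay gradient descent for a time exponential in the dimension.

**Matrix factorization.** For regression, Gunasekar et al. (2017) proved nuclear norm minimization for commuting measurements and vanishing initialization. They identified the time-ordered exponential as the obstacle in general. Razin and Cohen (2020) and Li et al. (2021) gave regression counterexamples, in which the flow prefers low rank to small norm. Our flow runs to infinity, so an unstable direction has unlimited time to take over. Its limit is worse than the optimum in both rank and norm.

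**Switched systems.** It is classical that instantaneous eigenvalues do not determine the stability of a time-varying linear system (Liberzon, 2003; Josić and Rosenbaum, 2008). We use this fact, the idea of equivalent control in sliding modes (Utkin, 1992), and a standard averaging transformation. Our contribution is to make a gradient flow generate a stabilizing switching signal by itself.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma(m)=1/(1+e^{-m})$.

### 3.1 One-layer attention with two tokens

The model is $\Phi(K,Q;X,z)=v^\top X^\top\mathrm{Softmax}(XKQ^\top z)$, with $K,Q\in\mathbb R^{d\times d_e}$ and a fixed head $v$. Our data have the form
$$X_i=[x_i,\,0]^\top,\qquad e_1^\top x_i=1,\qquad y_i=1,\qquad v=\Delta e_1,\quad \Delta\ge1 .$$
The optimal token is $x_i$, with score $\Delta$, and the other token has score $0$. If sample $i$ has query $z_i$ and probability $p_i>0$, the exponential loss is
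$$\mathcal L(K,Q)=\sum_i p_i\,e^{-\Delta\sigma(m_i)},\qquad m_i=x_i^\top KQ^\top z_i .$$
A *dataset* has $n$ samples with $p_i=1/n$, repetitions allowed. A *distribution* may have countably many samples.

### 3.2 Gradient flow and the SVM

Gradient flow is $d\theta/dt=-\nabla\mathcal L(\theta)$, where $\theta=(K,Q)$. Following Sheen et al. (2024), define the margin $\mu(W)=\inf_i x_i^\top Wz_i$ and the margin-normalized direction $\hat W=W/\mu(W)$. The SVM is
$$\min_W\|W\|_*\quad\text{subject to}\quad\mu(W)\ge1.\tag{SVM}$$
When it is feasible, $\inf\mathcal L=\mathcal L^*=e^{-\Delta}$ for $d_e\ge d$. Our solutions have rank one, so this holds for every $d_e$ and a rank constraint would change nothing.

Sheen et al. assume separability and equal scores for the non-optimal tokens. The latter is automatic with two tokens. They also assume a small initial loss, which here reads
$$\mathcal L(\theta(0))\le\frac{1+(n-1)e^{-\Delta}}{n}.\tag{1}$$

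**Definition (Initializations).** Let $d=4$ and $d_e\ge2$. Let $P\in\mathbb R^{2\times d_e}$ consist of the first two rows of $(K+Q)/2$. The set $\mathcal I(M,\alpha_0)$ contains all $\theta$ with $0<\|\theta\|\le\alpha_0$ such that both singular values of $P$ are at least $\|\theta\|/M$.

The initialization $K=\alpha I$, $Q=0$ lies in $\mathcal I(4,2\alpha)$. It meets the initialization and alignment conditions of Sheen et al. in every pair of bases.

Gaussian initialization is also covered. For i.i.d. $N(0,\alpha^2/d_e)$ entries, the ratio of $\|\theta\|$ to the second singular value of $P$ is independent of $\alpha$. It is finite almost surely and tends to $4$ in probability as $d_e\to\infty$. Also $\mathbb E\|\theta\|^2=8\alpha^2$. Hence for every $\varepsilon>0$ there is an $M$ such that $\theta\in\mathcal I(M,\alpha_0)$ with probability at least $1-\varepsilon$, for all $d_e\ge2$ and all sufficiently small $\alpha/\alpha_0$.

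## 4 Main results for general weights

### 4.1 Gradient flow can miss the SVM solution

**Theorem 2.** *For all $\kappa\ge2$ and $M\ge4$ there are $\alpha_0>0$ and a distribution with $d=4$, $\Delta=1$ and $\|x_i\|\|z_i\|\le2000$ such that:*

1. *The unique solution of (SVM) is $W^\star=e_3e_3^\top$.*
2. *For every $d_e\ge2$ and $\theta(0)\in\mathcal I(M,\alpha_0)$, we have $\mathcal L(\theta(t))\to\mathcal L^*$, $\mu(W(t))\to\infty$, and*
$$\hat W(t)\to\kappa\,\mathrm{Diag}(q,1-q,0,0),$$
*where $q\in(0,1)$ depends only on $M$.*

**Theorem 3.** *For all $\kappa\ge2$ and $M\ge4$ there are $n_0$ and $C$ with the following property. For every $n\ge n_0$ divisible by $72$ and every $\Delta\in[1,4\log n]$, there is a dataset of size $n$ with $d=4$ and $\|x_i\|\|z_i\|\le2000$ such that:*

1. *The unique solution of (SVM) is $W^\star=e_3e_3^\top$.*
2. *For every $d_e\ge2$ and $\theta(0)\in\mathcal I(M,(2\Delta)^{-C})$, we have $\mathcal L(\theta(t))\to\mathcal L^*$, but*
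$$\|\hat W(t)\|_*\ge\frac\kappa2\quad\text{whenever}\quad\mu(W(t))\ge1\ \text{ and }\ t\le\exp\Big(\exp\Big(\frac{n}{144\kappa}\Big)\Big).$$

*If $\Delta=4\log n$, these initializations also satisfy (1).*

The theorems have two consequences.

1. **No norm describes the population limit.** Let $\mathcal R$ be any norm or Schatten quasi-norm on $4\times4$ matrices. It is equivalent to the nuclear norm, so the limit in Theorem 2 exceeds $\mathcal R(W^\star)$ by a factor of order $\kappa$.
2. **No rate is uniform in the sample size.** Theorem 3 leaves open the limit as $t\to\infty$ on a finite dataset. It shows that a general convergence guarantee for (SVM) must allow time doubly exponential in $n$, even with dimension, margin and accuracy fixed.

### 4.2 The construction

We call coordinates $1,2$ the *clock* and coordinates $3,4$ the *signal*. The data come in groups. The clock determines which group has the smallest margin, and that group determines the linear system acting on the signal.

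**A closed loop.** Let $\vartheta\approx0.386$ solve $\cosh2\vartheta=\coth1\coth5$. Define
$$B_1=\begin{pmatrix}1&0\\0&-9\end{pmatrix},\quad B_2=\begin{pmatrix}1&\vartheta\\\vartheta&1\end{pmatrix},\quad B_3=\begin{pmatrix}1&0\\0&3\end{pmatrix},\quad B_4=\begin{pmatrix}1&-\vartheta\\-\vartheta&1\end{pmatrix},$$
and extend $B_k$ to all integers $k$ with period four. Write $B^\sharp=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$.

**Lemma 1.** *Every solution of $dV/d\tau=B_{\lceil\tau\rceil}^\sharp V$ is $16$-periodic.*

Each $B_k$ has top-left entry $1$, so every convex combination of them has an eigenvalue of at least $1$. Applied in order, they nevertheless produce no growth.

**Realizing $B_k$ by tokens.** Take the following nine pairs, counted with multiplicity.

| $\bar a$ | $(-2,0)$ | $(-\frac12,0)$ | $(1,\frac32)$ | $(1,0)$ | $(1,-3)$ |
|---|---|---|---|---|---|
| $\bar b$ | $(-\frac12,0)$ | $(-2,0)$ | $(1,0)$ | $(1,\frac32)$ | $(1,-3)$ |
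| multiplicity | 2 | 2 | 2 | 2 | 1 |

For group $k$, transform them to $\xi=(a,b)\in\mathbb R^4$, where
$$a=\begin{pmatrix}1&0\\(B_k)_{21}&1\end{pmatrix}\bar a,\qquad b=\begin{pmatrix}1&0\\(B_k)_{12}&\det B_k\end{pmatrix}\bar b .$$

**Lemma 2.** *Each pair satisfies $a_1b_1=1$, $\|a\|\le5$, $\|b\|\le29$ and $\|a\|\|b\|\le100$. Over the nine pairs, $\xi$ has mean $0$ and $ab^\top$ has mean $B_k$. The five distinct $\xi$ are affinely independent, and there is a linear map $\mathcal T_k$ with $ab^\top=B_k+\mathcal T_k\xi$ for all of them.*

**The clock.** Put $\gamma=1/\kappa$ and $\Psi=1+\log(2M^2)$, and let $\eta>0$ be small. Define $\psi_k=-\Psi+2\Psi e^{-\eta k}$ for $k\ge0$. For $k\ge1$ let
$$\delta_k=\frac{\psi_{k-1}-\psi_k}{2},\qquad \nu_k=\sum_{j\ge k}(\delta_j-\delta_{j+1})\tanh\psi_j,\qquad g_k=(\gamma+\nu_k-\delta_k,\ \gamma+\nu_k+\delta_k).$$
Since $|\nu_k|\le\delta_k=\Psi(e^\eta-1)e^{-\eta k}$, the entries of $g_k$ lie in $[3\gamma/4,5\gamma/4]$ for small $\eta$.

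Let $N\le\infty$, and let $(\pi_k)_{0\le k\le N}$ be probabilities with
$$\pi_0\ge\tfrac12,\qquad\pi_k\ge2^{-k-2}.\tag{2}$$
Group $0$ gives the clock a head start. Set $g_0=(400-\delta_0,400+\delta_0)$, where $\delta_0=-\pi_0^{-1}\sum_{k=1}^N\pi_k\delta_k$. Then $|\delta_0|\le\delta_1$, and the two entries of $\sum_k\pi_kg_k$ are equal and at least $200$.

**The samples.** Group $k$ has $18$ samples, each of probability $\pi_k/18$. There is one for each sign $r=\pm1$ and each of the nine pairs:
$$f=(\sqrt{g_{k1}},\ r\sqrt{g_{k2}}),\qquad x=(f,a)/f_1,\qquad z=f_1\,(f,b).$$
By Lemma 2, $\|x\|\|z\|\le2000$. The group average of $xz^\top$ is block diagonal, with blocks $\mathrm{Diag}(g_k)$ and $B_k$.

*Proof sketch of Theorems 2 and 3.* After a change of time the flow is $\dot K=GQ$, $\dot Q=G^\top K$, where $G$ is a weighted average of the matrices $x_iz_i^\top$. Group $0$ first makes the clock large while the signal is still small. The weights then concentrate on the group of smallest margin. The two clock coordinates grow at slightly different rates, which passes this role from group $k$ to group $k+1$ after one unit of time.

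Within a group, the loss suppresses correlation between clock and signal. By Lemma 2, this forces the signal block of $G$ to equal $B_k$ on average. By Lemma 1, the signal stays bounded, while the clock grows exponentially at the slow rate $\gamma$. The original time is exponential in the margin, which gives the second exponential. The full proof is in Appendices A.1–A.6.

## 5 Comparison with diagonal weights

For diagonal weights, the order in which samples act does not matter. Part (a) below extends the optimality conclusion of Sheen et al. (2024) to distributions. Part (b) is similar in spirit to the mirror ascent bound of Chizat and Bach (2020, Proposition 6). We include both for comparison.

**Proposition 4.** *Consider any data as in Section 3.1 with $\|x_i\|\|z_i\|$ bounded, and suppose (SVM) restricted to diagonal $W$ has value $1$. Train only the diagonal entries of $K,Q\in\mathbb R^{d\times d}$, starting from $K=\alpha I$, $Q=0$ with $0<d\alpha^2\le1$.*

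*(a) If $\mu(W(t))>0$ eventually and $\hat W(t)$ converges, then the limit has nuclear norm $1$.*

*(b) For a dataset with $n\ge2$ and $\Delta=4\log n$, and any $\varepsilon\in(0,\frac14]$, there is a time*
$$t\le\exp\Big(3\Big(\frac{36\log n}{\varepsilon\alpha^2}\Big)^{1/\varepsilon}\Big)$$
*at which $\mu(W(t))\ge1$ and $\|\hat W(t)\|_*\le1/(1-2\varepsilon)$.*

Apply this to the dataset of Theorem 3 with $\Delta=4\log n$ and $\alpha=(2\Delta)^{-C}/2$. The diagonal flow reaches any fixed accuracy by time $\exp(\mathrm{polylog}\,n)$. From the same initial point, the general flow needs time $\exp(\exp(\Omega(n)))$.

## 6 Conclusion and future work

The fixed basis in Sheen et al. (2024) plays an essential role. Without it, nuclear norm minimization can fail for bounded distributions, and can take doubly exponential time on finite datasets.

Our data are adversarial and contain many nearly tied constraints. We do not prove a lower bound for i.i.d. samples or for discrete steps. It would also be useful to know whether the dependence on $n$ in Theorem 3 is the worst possible in fixed dimension.

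## Appendix

In A.1–A.6, the constants $c,C,C_j>0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\kappa$ and $M$. In particular they do not depend on $d_e,N,\pi,\Delta$ or $\eta$. We assume (2), $1\le\Delta\le1/\eta$, and $\eta\le\eta_0$ for a sufficiently small $\eta_0(\kappa,M)$.

### A.1 Calculation of the gradients

Let $\ell(m)=e^{-\Delta\sigma(m)}$ and $h=-\ell'$. Then $h(m)e^m=\Delta\sigma^2e^{-\Delta\sigma}$, so
$$\tfrac1{16}\Delta e^{-\Delta}\le h(m)e^m\le\Delta\qquad\text{for }m\ge-\log3.\tag{3}$$
Also $(\log h)'=1-2\sigma-\Delta\sigma(1-\sigma)$. This is at most $2\Delta$ in absolute value, and it is negative for $m\ge-1/4$.

Set $Z=\sum_ip_ih(m_i)$ and $\lambda_i=p_ih(m_i)/Z$, and write $\mathbb E_\lambda$ for averages under $\lambda$. Define a new time by $ds/dt=Z$. **Dots denote derivatives in $s$.** Then
$$\dot K=GQ,\qquad\dot Q=G^\top K,\qquad G=\mathbb E_\lambda[xz^\top].$$
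The matrix $G$ is bounded and smooth in $\theta$, so solutions exist for all $s$. Since $0<Z\le\Delta$, the time change is a bijection of $[0,\infty)$.

We use two elementary facts.

**(F1)** Changing each $m_i$ by at most $\varepsilon$ changes $\lambda$ by at most $4\Delta\varepsilon$ in $\ell_1$. To see this, differentiate along the segment and use $|(\log h)'|\le2\Delta$.

**(F2)** Suppose a probability vector on $j$ points is proportional to $\beta_ie^{-\chi_i}$, with $\max\beta/\min\beta\le e^A$. Then the mean of $\chi$ is at most $\min\chi+A+\log j$. Indeed, $\chi_i-\min\chi$ is at most $A$ minus the logarithm of the probability of $i$, and the entropy is at most $\log j$.

For the data of Section 4.2 we use sum and difference variables, as Sheen et al. do for diagonal weights. Let $P$ and $D$ be the first two rows of $(K+Q)/2$ and $(K-Q)/2$. Let $V\in\mathbb R^{4\times d_e}$ stack the last two rows of $K$ above the last two rows of $Q$. Define
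$$S=PP^\top,\quad w=\operatorname{tr}S,\quad u=\sqrt{\det S},\quad Y=VP^\top,\quad E=\|V\|^2+\|D\|^2,$$
$$H=\mathbb E_\lambda[ff^\top],\quad F=\mathbb E_\lambda[\xi f^\top],\quad B=\mathbb E_\lambda[ab^\top],\quad J=\mathrm{Diag}(1,1,-1,-1).$$
The matrices $H,F,B$ are $O(1)$. Moreover $H\succeq0$, $H_{jj}\ge3\gamma/4$, $2u\le w$ and $\|Y\|\le\sqrt{wE}$. Substitution gives
$$\dot P=HP+\tfrac12F^\top V,\qquad\dot D=-HD-\tfrac12F^\top JV,\qquad\dot V=FP-JFD+B^\sharp V.\tag{4}$$
Consequently
$$\dot S=HS+SH+\tfrac12(F^\top Y+Y^\top F),\qquad\dot Y=FS+O(\sqrt{wE}+E).\tag{5}$$
The margin of a sample is
$$m=\|P^\top f+\tfrac12V^\top\xi\|^2-\|D^\top f+\tfrac12V^\top J\xi\|^2=f^\top Sf+\xi^\top Yf+O(E).\tag{6}$$
In particular $m\ge-CE$.

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Sigma=\mathrm{Diag}(1,-1)$ and $\Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The four matrices are $5\Sigma-4I$, $I+\vartheta\Omega$, $2I-\Sigma$ and $I-\vartheta\Omega$. Their scalar parts cancel. Since $\Omega\Sigma=-\Sigma\Omega$,
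$$\Gamma:=e^{B_4}e^{B_3}e^{B_2}e^{B_1}=\big(\cosh1\,I-\sinh1\,\Sigma e^{2\vartheta\Omega}\big)\big(\cosh5\,I+\sinh5\,\Sigma\big).$$
Thus $\det\Gamma=1$ and $\operatorname{tr}\Gamma=2\cosh1\cosh5-2\sinh1\sinh5\cosh2\vartheta=0$. It follows that $\Gamma^2=-I$ and $\Gamma^4=I$.

The $B_k$ are symmetric, so the sum and the difference of the two halves of $V$ evolve by $B_k$ and $-B_k$ respectively. Over four steps they are multiplied by $\Gamma$ and $\Gamma^{-\top}$. Both return after sixteen steps. ∎

*Proof of Lemma 2.* In the table, $\bar a_1\bar b_1=1$, the means of $\bar a$ and $\bar b$ vanish, and $\bar a\bar b^\top$ has mean $I$. The first four vectors $(\bar a,\bar b)$ are linearly independent. Hence the only linear relation among the five has coefficients proportional to $(2,2,2,2,1)$. These do not sum to zero, so the five vectors are affinely independent.

The two triangular maps are invertible and preserve first coordinates. The first times the transpose of the second is $B_k$. Their operator norms are at most $1$ and $9$ for odd $k$, and both at most $1.4$ for even $k$. The norm bounds follow from $\|\bar a\|,\|\bar b\|\le\sqrt{10}$.

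Finally, any function on five affinely independent points of $\mathbb R^4$ extends to an affine map. For $ab^\top$, the constant term is its mean $B_k$. ∎

### A.3 The initial phase

**Lemma 3.** *There is $C_0$ such that the following holds whenever $\theta(0)\in\mathcal I(M,\eta^{C_0})$. The quantity $w$ first reaches $\eta^{-6}$ at a finite time $s_1$, and on $[0,s_1]$ we have $w\le2M^2u$ and $E\le\eta^2$.*

*Proof.* Put $\alpha=\|\theta(0)\|$. Initially $w\le\alpha^2/2$, $E\le\alpha^2$ and $u\ge\alpha^2/M^2$. Consider the maximal initial interval on which
$$w\le\eta^{-6},\qquad w\le2M^2u,\qquad E\le3M^2u,\qquad E\le\eta^2.\tag{7}$$
We show that the last three inequalities stay strict. Write $\zeta=\min\{1,\Delta w\}$.

*Estimates of the coefficients.* First compare $\lambda$ with the weights obtained by replacing each margin by $f^\top Sf$. Under those weights $F=0$, by Lemma 2. Also $H_{12}S_{12}\le0$ under those weights, because $h$ decreases on $[0,\infty)$ and so favors the sign $r$ with $rS_{12}\le0$. By (6) and (7), the margins change by $O(\sqrt{wE})$. Hence (F1) gives
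$$\|F\|\le C\min\{1,\Delta\sqrt{wE}\}\le C\zeta,\qquad H_{12}S_{12}\le C\Delta w\sqrt{wE}.\tag{8}$$

Next compare $\lambda$ with $p$. All margins are $O(w)$, and $|g_{k1}-g_{k2}|\le C\eta$ for every $k$. By (F1) and the choice of $g_0$,
$$\operatorname{tr}H\ge400-C\zeta,\qquad|H_{11}-H_{22}|\le C\eta\zeta.\tag{9}$$

Finally, all margins are at least $-CE\ge-1/4$, where $h$ is decreasing. Conditionally on $(k,r)$, the $\lambda$-mean of $m$ is therefore at most its $p$-mean, which is $f^\top Sf+O(E)$. By (6), $\langle F,Y\rangle=\mathbb E_\lambda[\xi^\top Yf]\le CE$. Inequality (8) also bounds this by $C\Delta wE$. Thus
$$\langle F,Y\rangle\le C\zeta E.\tag{10}$$

*Differential inequalities.* By (5),
$$\frac{\dot u}{u}=\operatorname{tr}H+\tfrac12\operatorname{tr}(S^{-1}F^\top Y)=\operatorname{tr}H+O(\Delta E),$$
$$\dot w=w\operatorname{tr}H+(H_{11}-H_{22})(S_{11}-S_{22})+4H_{12}S_{12}+\langle F,Y\rangle .$$
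By (4), $\frac12\dot E\le100E+\langle F,Y\rangle+C\|F\|E$. Using (8)–(10), $\operatorname{tr}H\ge3\gamma/2$ and $\Delta E\le\min\{\eta,C\zeta\}$, we obtain
$$\frac{\dot u}{u}\ge\max\{\gamma,\,400-C\zeta\},\qquad\dot E\le(200+C\zeta)E,\qquad\frac{d}{ds}\log\frac wu\le C\eta\zeta+C\Delta\sqrt{wE}.\tag{11}$$

*Integration.* Since $\dot u\ge\gamma u$ and $\zeta\le C\Delta u/(1+\Delta u)$, we have $\int_0^s\zeta\le C\log(1+\Delta u(s))$. The first two inequalities in (11) then give
$$E\le M\alpha\sqrt u\,(1+\Delta u)^C\le\alpha\eta^{-C}.$$
Choose $C_0$ large, so that $E<\eta^2$. If $u\le\alpha$, then $u\ge\alpha^2/M^2$ gives $E/u\le M^2(1+\Delta\alpha)^C\le2M^2$. If $u\ge\alpha$, then $E/u\le\sqrt\alpha\,\eta^{-C}\le1$.

Moreover $\int_0^s\sqrt w\le C\eta^{-3}$. By (11), $\log(w/u)$ increases by at most
$$C\eta\log(1/\eta)+\sqrt\alpha\,\eta^{-C}\le\log2 .$$
Hence $w/u\le M^2$. Only the first inequality of (7) can become tight, and it does so because $u$ grows exponentially. ∎

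### A.4 Control of the cross terms

Call a time *regular* if $E\le1$ and $w\le4u\cosh\Psi$. At such a time both eigenvalues of $S$ are of order $w$. Every time in $[0,s_1]$ is regular. Put $\Xi=\|Y\|+|S_{12}|$ and $\bar m_k=g_{k1}S_{11}+g_{k2}S_{22}$.

**Lemma 4.** *There is $C$ such that, along the trajectory of Lemma 3, if all times in $[0,s]$ are regular and $w(s)\ge C$, then $\Xi(s)\le C\Delta$.*

*Proof.* Consider a regular time at which $w$ exceeds a large constant. By (6), all margins are positive, and in group $k$
$$m=\bar m_k+\chi+O(1),\qquad\chi=\xi^\top Yf+2f_1f_2S_{12}.$$
The $18$ values of $\chi$ have mean zero. They all vanish only if $Y=0$ and $S_{12}=0$, because both signs $r$ occur and the $\xi$ affinely span $\mathbb R^4$.

There are only four sets of vectors $\xi$, and the $g_k$ lie in a fixed compact subset of $(0,\infty)^2$. Hence $\min\chi\le-c\,\Xi$ in every group. Applying (3) and (F2) within each group gives
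$$\langle F,Y\rangle+2H_{12}S_{12}=\mathbb E_\lambda\chi\le-c\,\Xi+C\Delta.\tag{12}$$

Define
$$\Lambda=\frac{w\operatorname{tr}(YS^{-1}Y^\top)+2S_{12}^2}{u^2}.$$
Then $\sqrt\Lambda\asymp\Xi/w\le C$. By (5),
$$\dot Y=FS+O(\sqrt w),\qquad \dot S_{12}=wH_{12}+S_{12}\operatorname{tr}H+O(\sqrt w),$$
$$\dot u/u=\operatorname{tr}H+O(w^{-1/2}),\qquad\tfrac{d}{ds}(wS^{-1})=O(1).$$
In $\dot\Lambda$, the terms containing $S_{12}^2\operatorname{tr}H$ cancel. Using $\|Y\|\le\sqrt w$ and $|S_{12}|\le w$, we find
$$u^2\dot\Lambda=2w\,\mathbb E_\lambda\chi+O(\sqrt w\,\Xi).$$
By (12), there is $C_1$ such that $\frac{d}{ds}\sqrt\Lambda\le-c$ whenever $w\ge C_1$ and $\Xi\ge C_1\Delta$. Since $\Lambda$ is bounded, these two conditions cannot hold throughout an interval of some length $C_2$.

At regular times with $w\ge1$ we have $|\dot w|\le Cw$, and $w(0)\le1$. So if $w(s)$ is large enough, then $s\ge C_2$, and $C_1\le w\asymp w(s)$ on $[s-C_2,s]$. Let $s'$ be the last time in this interval with $\Xi\le C_1\Delta$. Then
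$$\sqrt{\Lambda(s)}\le\sqrt{\Lambda(s')}\le C\Delta/w(s),$$
which proves the claim. ∎

### A.5 The switching phase

Let $\psi=\frac12\log(S_{11}/S_{22})$. For $\psi\in(-\Psi,\Psi]$, define the *clock reading* $\tau$ by linear interpolation of the values $\tau=k$ at $\psi=\psi_k$.

At time $s_1$ we have $\cosh\psi\le w/(2u)\le M^2\le\cosh(\Psi-1)$. Hence $|\psi|\le\Psi-1$, and $\tau_1:=\tau(s_1)$ lies in $[2,C/\eta]$. Assume from now on that $N\ge C_3/\eta$, with $C_3$ large enough that $N\ge2\tau_1+4$. Put $s_2=s_1+N-1-\tau_1$, which is infinite if $N$ is.

**Lemma 5.** *For all finite $s\in[s_1,s_2]$,*
$$E\le C\eta^2,\qquad\Xi\le C\Delta,\qquad w\ge\eta^{-6}e^{\gamma(s-s_1)},\qquad|\tau-\tau_1-(s-s_1)|\le C\eta,$$
*and $\mu(W)=\bar m_{\lceil\tau\rceil}+O(\Delta)$.*

*Proof.* Let $T\le s_2$ be finite. Suppose that every time in $[s_1,T]$ is regular and satisfies
$$w\ge\tfrac12\eta^{-6},\qquad|\psi|<\Psi,\qquad|\tau-\tau_1-(s-s_1)|\le1.\tag{13}$$
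We prove the conclusions on $[s_1,T]$, with constants independent of $T$, and show that regularity and (13) hold strictly. The last bound in (13) keeps $\psi$ in a compact subset of $(-\Psi,\Psi)$ on bounded time intervals. The lemma then follows by continuity. Throughout, $k=\lceil\tau\rceil$, so $1\le k\le N$.

**Step 1: growth of the clock.** Lemma 4 gives $\Xi\le C\Delta$. By (5),
$$\dot S_{jj}=2H_{jj}S_{jj}+O(\Delta),\tag{14}$$
so $\dot w\ge\gamma w$. Set $\rho=w^{1/6}$. Then $\rho(s_1)=1/\eta$ and $\dot\rho\ge\gamma\rho/6$. Taking $\eta\le\gamma/6$ and using (13), we get
$$\Delta\le\rho,\qquad\tau\le\eta^{-1}e^{\eta\tau}\le C\rho .$$
Therefore, for $j\ge1$ with $|j-k|\le2$,
$$\delta_j\ge c/\rho,\qquad\delta_j-\delta_{j+1}\ge c/\rho^2.\tag{15}$$

**Step 2: the active group.** For $j\ge1$ we have $\bar m_j=w(\gamma+\nu_j-\delta_j\tanh\psi)$. Hence
$$\bar m_{j+1}-\bar m_j=w(\delta_j-\delta_{j+1})(\tanh\psi-\tanh\psi_j).\tag{16}$$
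Since $\psi\in[\psi_k,\psi_{k-1}]$, the sequence $\bar m_j$ decreases up to $j=k$ and increases afterwards.

Keep only the one or two differences (16) nearest to $k$ on either side. Using (15), and $\tanh'\ge c$ on $[-\Psi,\Psi]$, gives
$$\bar m_j-\bar m_k\ge c\rho^3\min\{1,\operatorname{dist}(\tau,[j-1,j])\}\qquad(j\ge1).$$
Also $\bar m_0-\bar m_k\ge w$. Every margin in group $j$ equals $\bar m_j+O(\Delta)$, which proves the formula for $\mu(W)$.

Call group $j$ *inactive* if $j=0$ or $\operatorname{dist}(\tau,[j-1,j])>1/\rho$. By (2) and (3), the inactive groups have total $\lambda$-mass at most
$$\pi_k^{-1}e^{C\Delta-c\rho^2}\le e^{C\rho-c\rho^2}\le\rho^{-2}.\tag{17}$$
Call a time *transitional* if $\tau$ is within $1/\rho$ of an integer. At all other times, only group $k$ is active.

**Step 3: the clock runs at unit speed.** By (14),
$$\dot\psi=H_{11}-H_{22}+O(\rho^{-5}).$$
Here $H_{11}-H_{22}$ is the $\lambda$-average of $-2\delta_j$ over the groups. Active groups have $|j-k|\le1$, so $\delta_j=\delta_k(1+O(\eta))$ for them.

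By (15) and (17), $\dot\psi=-2\delta_k(1+O(\eta))$ at all times. At non-transitional times, $\dot\psi=-2\delta_k(1+O(1/\rho))$. Thus, apart from the isolated times at which $\tau$ is an integer, $\dot\tau\in[\frac12,2]$, and $\dot\tau=1+O(1/\rho)$ at non-transitional times.

It follows that the transitional times in $[s,s+1]\cap[s_1,T]$ have measure $O(1/\rho(s))$. The integral of $|\dot\tau-1|$ over that interval is also $O(1/\rho(s))$. Summing a geometric series gives $|\tau-\tau_1-(s-s_1)|\le C\eta$.

**Step 4: averages of the coefficients.** Let $I$ be any subinterval of $[s,s+1]\cap[s_1,T]$. By (5),
$$F=\frac{d}{ds}(YS^{-1})+O(w^{-1/2}),\qquad\|YS^{-1}\|=O(w^{-1/2}).$$
Hence $\|\int_IF\|\le C\rho(s)^{-3}$.

At a non-transitional time, Lemma 2 and (17) give
$$B=B_k+g_{k1}^{-1/2}\,\mathcal T_k(Fe_1)+O(\rho^{-2}).$$
At transitional times both sides remain bounded. The index $k$ takes at most three values on $I$. Integrating over each of the corresponding pieces and using Step 3, we obtain
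$$\Big\|\int_IF\Big\|+\Big\|\int_I\big(B-\dot\tau B_{\lceil\tau\rceil}\big)\Big\|\le\frac{C}{\rho(s)}.\tag{18}$$

**Step 5: the signal stays small.** Let $\Pi=P^\top S^{-1}P$ be the projection onto the row space of $P$. Its derivative is $\Theta+\Theta^\top$, where
$$\Theta=(I-\Pi)\dot P^\top S^{-1}P=\tfrac12(I-\Pi)V^\top FS^{-1}P .$$
Thus $\|\dot\Pi\|\le C\rho^{-3}$.

First consider the components in this row space. We have $\|V\Pi\|=\|YS^{-1}P\|\le C\rho^{-2}$. By (4),
$$\frac{d}{ds}(D\Pi)=-HD\Pi+O(\rho^{-2}).$$
Since $H\succeq0$ and $E(s_1)\le\eta^2$, it follows that $\|D\Pi\|\le C\eta$.

Now let $U=\begin{pmatrix}V\\D\end{pmatrix}(I-\Pi)$. By (4), $\dot U=\mathcal AU+O(\rho^{-3})$. We compare $\mathcal A$ with $\mathcal A_0$, where
$$\mathcal A=\begin{pmatrix}B^\sharp&-JF\\-\frac12F^\top J&-H\end{pmatrix},\qquad\mathcal A_0=\begin{pmatrix}\dot\tau B^\sharp_{\lceil\tau\rceil}&0\\0&-H\end{pmatrix}.$$
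The forward propagators of $\mathcal A_0$ are bounded by an absolute constant. Indeed, its first block is the periodic system of Lemma 1 in the time $\tau$, and its second block is a contraction.

Put $\mathcal N(s)=\int_s^T(\mathcal A-\mathcal A_0)$. Summing (18) gives $\|\mathcal N(s)\|\le C/\rho(s)$. Since $\|U\|\le1$, the matrix $\tilde U=(I+\mathcal N)U$ satisfies
$$\dot{\tilde U}=\mathcal A_0\tilde U+(\mathcal N\mathcal A-\mathcal A_0\mathcal N)U+O(\rho^{-3})=\mathcal A_0\tilde U+O(1/\rho).$$
Variation of constants gives
$$\|\tilde U\|\le C\Big(\eta+\int_{s_1}^T\rho^{-1}\Big)\le C\eta .$$
Hence $\|U\|\le C\eta$. Together with the bounds on $V\Pi$ and $D\Pi$, this gives $E\le C\eta^2<1$.

Finally, $w=2\sqrt{S_{11}S_{22}}\cosh\psi$ and $|S_{12}|\le Cw^{1/6}$ imply $w\le3u\cosh\Psi$. So regularity and (13) hold strictly. ∎

### A.6 Proofs of Theorems 2 and 3

**The SVM solution.** The matrix $e_3e_3^\top$ gives every sample the margin $a_1b_1=1$, so it is feasible. Conversely, let $W$ be feasible. Average its constraints over groups $1$ and $3$ with weights $\frac14$ and $\frac34$. Since $\frac14B_1+\frac34B_3=\mathrm{Diag}(1,0)$, there are $g,g'\in(0,1)$ with
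$$1\le gW_{11}+g'W_{22}+W_{33}\le\sum_j|W_{jj}|\le\|W\|_* .$$
If $\|W\|_*=1$, this forces $W_{33}=1$. Then $\|W\|\le\|W\|_*=1$ forces $W=e_3e_3^\top$.

*Proof of Theorem 2.* Take $N=\infty$, $\pi_k=2^{-k-1}$, $\Delta=1$, $\eta=\eta_0$ and $\alpha_0=\eta_0^{C_0}$. By Lemma 5, $w\to\infty$ and $\psi\to-\Psi$, and
$$W=\mathrm{Diag}(S_{11},S_{22},0,0)+O(\sqrt w).$$
So $W/w\to\mathrm{Diag}(q,1-q,0,0)$ with $q=1/(1+e^{2\Psi})$. Since $g_k\to(\gamma,\gamma)$, Lemma 5 also gives $\mu(W)/w\to\gamma=1/\kappa$. This yields the stated limit of $\hat W$. It also shows that $\mu(W)\to\infty$, and hence $\mathcal L\to\mathcal L^*$. ∎

*Proof of Theorem 3.* Take $N=n/72$ and $\eta=\eta_0/\Delta$. For $1\le k\le N$, use $\lceil N2^{-k}\rceil$ copies of group $k$. This makes at most $2N$ copies. Add copies of group $0$ to reach $4N$ in total. The dataset has $72N=n$ samples and satisfies (2).

For large $n_0$ and $C$ we have $N\ge C_3/\eta$ and $(2\Delta)^{-C}\le\eta^{C_0}$, so Lemmas 3–5 apply.

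*Suboptimality.* On $[0,s_2]$ we have $E\le C\eta^2$. Averaging (6) over group $1$ gives
$$\mu(W)\le\tfrac54\gamma w+C\eta^2 .$$
On the other hand, $\|W\|_*\ge W_{11}+W_{22}=w-\|D\|^2$. Therefore $\mu(W)\le\frac54\gamma\|W\|_*+C\eta^2$. If $\mu(W)\ge1$, this implies $\|\hat W\|_*\ge\kappa/2$.

*Duration.* On $[s_2-1,s_2]$, Lemma 5 gives $w\ge\eta^{-6}e^{\gamma N/2}$ and $\mu(W)\ge\gamma w/2$. By (3),
$$Z\le\Delta e^{-\mu(W)}\le\exp(-e^{\gamma N/2})$$
there. The original time corresponding to $s_2$ is $\int_0^{s_2}ds/Z\ge\exp(e^{n/(144\kappa)})$.

*Convergence of the loss.* By (3), for $m\ge0$,
$$\tfrac1{16}\Delta e^{-\Delta-m}\le\ell(m)-\mathcal L^*\le\Delta e^{-m}\le16e^\Delta h(m).$$
At time $s_2$ we therefore have $\mathcal L-\mathcal L^*<(\ell(1)-\mathcal L^*)/n$, for large $n_0$. Since the loss decreases, all margins exceed $1$ from then on.

Suppose $\mathcal L-\mathcal L^*$ stayed bounded away from zero. Then so would $Z$. The quantity
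$$-\langle\nabla\mathcal L,\theta\rangle=2\sum_ip_ih(m_i)m_i$$
would lie between two positive constants. This gives $\|\theta\|^2=O(t)$ and $\|\nabla\mathcal L\|^2=\Omega(1/t)$, with constants depending on the trajectory. That contradicts $\int\|\nabla\mathcal L\|^2dt<\infty$.

*The initial loss.* The initial margins are $O(\|\theta(0)\|^2)$, so $\sigma(m_i)\ge1/4$. For $\Delta=4\log n$ this gives $\mathcal L(\theta(0))\le1/n$, which implies (1). ∎

### A.7 Proof of Proposition 4

Use the time $s$ of A.1, and let $\phi_j(s)=\int_0^sG_{jj}$. The diagonal flow has $K_{jj}=\alpha\cosh\phi_j$ and $Q_{jj}=\alpha\sinh\phi_j$. Put $R=\frac12\|\theta\|^2=\frac{\alpha^2}{2}\sum_j\cosh2\phi_j$.

Pairing $\phi$ with a solution of the diagonal SVM gives $\|\phi(s)\|_\infty\ge s$. Therefore
$$R-\tfrac12\le\|W\|_*\le R,\qquad R\ge\tfrac14\alpha^2e^{2s},\qquad\dot R=2\,\mathbb E_\lambda m.\tag{19}$$

**(a)** Let $\hat W^\infty$ be the limit. By (19), $\mu\sim R/\|\hat W^\infty\|_*\to\infty$. For any $\varepsilon>0$, some fixed sample $i$ has $m_i\le(1+\varepsilon)\mu$ at all large times. By (3), the samples with $m\ge(1+2\varepsilon)\mu$ then have $\lambda$-mass at most $16e^{\Delta-\varepsilon\mu}/p_i$, which tends to zero.

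The ratios $m/\mu$ are uniformly bounded, so $\mathbb E_\lambda m/\mu\to1$. Hence $\dot R/R\to2/\|\hat W^\infty\|_*$. The lower bound on $R$ in (19) forces $\|\hat W^\infty\|_*\le1$. Feasibility gives equality.

**(b)** Since the loss decreases, $\ell(m_i)/n\le e^{-\Delta/2}$ at all times. Thus $\sigma(m_i)\ge1/4$, and (3) applies. By (F2),
$$\mathbb E_\lambda m\le\mu+A,\qquad A=9\log n\ge\Delta+\log(16n).$$
Set $R_0=A/\varepsilon$ and $R_1=(4R_0/\alpha^2)^{1/\varepsilon}$. Let $s_*$ be the first time with $R=R_1$, and let $s_0$ be the last earlier time with $R=R_0$.

Suppose $\mu<(1-2\varepsilon)R$ throughout $[s_0,s_*]$. Then $\dot R\le2(1-\varepsilon)R$ there, and (19) gives
$$R_1\le R_0e^{2(1-\varepsilon)s_*}\le R_0(4R_1/\alpha^2)^{1-\varepsilon}.$$
This contradicts the definition of $R_1$. So at some time in $[s_0,s_*]$ we have $\mu\ge(1-2\varepsilon)R\ge1$, and hence $\|\hat W\|_*\le1/(1-2\varepsilon)$.

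Before $s_*$ we have $\mu\le\|W\|_*\le R_1$, so $Z\ge e^{-R_1-A}$ by (3). Also $s_*\le R_1$ by (19). The original time is therefore at most $R_1e^{R_1+A}\le e^{3R_1}$. ∎
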